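# Iterative Potts minimization can miss the minimal energy by a polynomial factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods reduce the multivariate Potts problem to univariate problems along the lines of an image and enforce consistency by an increasing penalty. For the iterative Potts minimization of Kiefer, Storath and Weinmann, the known guarantee is that cluster points are local minimizers. We show that this cannot be improved to a constant-factor energy bound, even for directly observed data. We consider the fully coupled method, started at the data, with geometrically increasing penalties. For every neighborhood system containing the coordinate directions, and with lexicographic tie-breaking, we construct two-channel $n\times n$ images on which all cluster points have at least $cn/\log n$ times the minimal energy. The same gap occurs for a Potts ADMM on scalar images. Accurate inner iterations do not restore a constant factor. For the two coordinate directions, penalty growth at most $3/2$, and step sizes at least half the admissible bound, one scalar image produces a gap $cn^{1/5}$ for every choice of the numbers of inner iterations.

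*Keywords:* Potts model, piecewise constant Mumford–Shah model, penalty methods, ADMM, image segmentation, lower bounds.

*AMS subject classifications:* 94A08, 68U10, 65K10, 90C26, 68W40.

## 1 Introduction

Partitioning an image into homogeneous regions is a basic task of image analysis. The Potts model, or piecewise constant Mumford–Shah model [11], does this by minimizing
$$\|Au-f\|_2^2+\gamma\|\nabla u\|_0 ,$$
where $f$ is the data, $A$ is the measurement operator, and $\|\nabla u\|_0$ is the length of the jump set. For $A=\mathrm{id}$ the univariate problem is solved exactly by dynamic programming [6]. This has led to multivariate algorithms which keep one copy of the image for each direction, solve univariate problems along lines, and gradually tie the copies together.

Kiefer, Storath and Weinmann [7] analyze a penalty method of this kind. By their Theorem 7, its cluster points are local minimizers. They regard this as essentially the best one can hope for in view of NP-hardness. Hardness of exact minimization, however, does not exclude approximation guarantees, and for $A=\mathrm{id}$ their experiments give energies within about half a percent of those of graph cuts. We ask whether such a guarantee holds, and find that it fails by a power of the image size.

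**Existing guarantees and related lower bounds.** For a fixed label set, $\alpha$-expansion ends within a factor two of the minimal Potts energy [3]; its local minima are studied further in [8]. A priori bounds for rounded convex relaxations are given in [9]. For the Potts ADMM and its variants [13, 12, 14, 4], convergence of the iterates is known. The lower bounds closest to ours are those of Liu and Barber [10] for iterative thresholding, which are governed by the condition number of the objective. Our data term has condition number one, so the loss is due to the splitting method. We are not aware of earlier lower bounds on the approximation ratio of these splitting methods.

**Contributions.** We prove three lower bounds for $A=\mathrm{id}$ on $n\times n$ grids. Throughout, the methods start at the data.

*(i)* For geometric penalties, lexicographic tie-breaking, any prescribed tolerances and any neighborhood system containing the coordinate directions, the fully coupled method of [7] loses a factor $cn/\log n$ on a two-channel image.

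*(ii)* In the same setting this factor is lost on a scalar image by the version with one step per penalty value, and by the ADMM of [14] without pairwise coupling terms.

*(iii)* For the two coordinate directions, under the restrictions on step size and penalty growth in Theorem 3, a factor $cn^{1/5}$ is lost however long the inner loops run.

Results (i) and (ii) rest on a symmetry. Consider a tilted stripe with faint linear shading. Translation by a fixed lattice vector along the stripe adds a constant to the data. Line solvers preserve this property until the influence of the ends of the stripe arrives, and an image with this property has a positive density of jumps. The principle that deterministic local rules cannot break symmetry comes from distributed computing [2]. The main difficulty in (i) is that late inner loops may be arbitrarily long. We overcome it with a second channel which has no influence at first and later prevents the jumps from closing.

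Result (i) uses data whose contrast is small compared with the tolerances. Result (iii) does not. There we anchor the ends of a stripe and follow the iteration: as the penalty grows, the rows are bisected again and again, until the iterates have every jump of the input.

**Organization of the paper.** Section 2 recalls the algorithms. Section 3 states and proves the lower bounds. Section 4 discusses their scope.

## 2 Splitting algorithms for multivariate Potts problems

### 2.1 Discretization

Let $\Omega=\{1,\dots,n\}^2$. We fix nonzero directions $a_1,\dots,a_S\in\mathbb Z^2$, with $a_1=(1,0)$ and $a_2=(0,1)$, and weights $\omega_s>0$. For $u,f:\Omega\to\mathbb R^d$ let
$$P_\gamma(u)=\|u-f\|_2^2+\gamma\sum_{s=1}^S\omega_s\|\nabla_{a_s}u\|_0 .$$
Here $\|\nabla_a u\|_0$ counts the pairs $x,x+a\in\Omega$ with $u(x)\ne u(x+a)$. This includes the coordinate, diagonal and knight-move systems of [7].

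### 2.2 The algorithmic schemes

Fix $\kappa>1$. For a penalty $\rho>0$ put
$$L^2=\kappa\Big(\frac1S+S\rho\Big),\qquad \alpha=\frac1{SL^2},\qquad \beta=\frac{S\rho}{L^2},$$
so that $\alpha+\beta=1/\kappa$. The inequality $\kappa>1$ is the step size condition of [7] when all pairs of copies are coupled. With $\bar u=\frac1S\sum_su_s$, one *step* consists of a forward and a backward part,
$$h_s=\alpha f+\beta\bar u+(1-\alpha-\beta)u_s,\qquad u_s^+\in\operatorname*{argmin}_v\ \|v-h_s\|_2^2+\frac{\gamma\omega_s}{L^2}\|\nabla_{a_s}v\|_0 .\tag{1}$$
We start from $u_s=f$, the choice made for the penalty method in the experiments of [7]. In *stage* $k=0,1,\dots$ we perform one or more steps with penalty $\rho_k$, where $\rho_k\uparrow\infty$. We write $L_k,\alpha_k$ for the corresponding parameters. The penalties are *geometric* if $\rho_k=\rho_0\tau^k$ with $\tau>1$.

**The penalty method** [7, Algorithm 2]. Given $\delta_k>0$ and $t>\frac2S\|f\|_2$, stage $k$ ends after the first step with
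$$\|u_s^+-u_{s'}^+\|_2\le t/\rho_k\quad\text{and}\quad\|u_s^+-u_s\|_2\le\delta_k/L_k\qquad\text{for all }s,s'.\tag{2}$$
Cluster points refer to the sequence of iterates at the ends of the stages.

**The single-step scheme.** Every stage consists of exactly one step.

**The ADMM** [14, (15), with $\nu_k=0$]. Starting from $v^0=u_s^0=f$ and $\Lambda_s^0=0$, and with $\alpha_k'=2/(2+S\rho_k)$, let
$$h_s^k=v^k+\frac{\Lambda_s^k}{\rho_k},\qquad u_s^{k+1}\in\operatorname*{argmin}_u\ \|u-h_s^k\|_2^2+\frac{2\gamma\omega_s}{\rho_k}\|\nabla_{a_s}u\|_0,$$
$$v^{k+1}=\alpha_k'f+\frac{1-\alpha_k'}S\sum_s\Big(u_s^{k+1}-\frac{\Lambda_s^k}{\rho_k}\Big),\qquad \Lambda_s^{k+1}=\Lambda_s^k+\rho_k(v^{k+1}-u_s^{k+1}).$$

### 2.3 The univariate subproblems

A *line* of a set $\Omega'\subset\mathbb Z^2$ is a maximal progression $x,x+a_s,x+2a_s,\dots$ in $\Omega'$. The steps above make sense on every set whose lines are finite. On each line, the backward step minimizes a functional $\|v-h\|_2^2+\gamma'\|\nabla v\|_0$. The maximal pieces on which the minimizer is constant are its *intervals*. Following [7], we call the collection of the intervals of all directions a *directional partitioning*.

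Ties are broken *lexicographically* if, among the optimal jump sets on a line, we select the one whose indicator vector, read from the end of the line, comes first. The dynamic program does this when it always selects the smallest minimizing index. We use three facts.

**(U1)** *A minimizer equals the mean of $h$ on each interval, and $|v-h|\le\sqrt{2\gamma'}$ at every pixel.* Indeed, replacing one value of $v$ by that of $h$ creates at most two jumps. In particular, the values of the iterates of (1) are convex combinations of values of $f$.

**(U2)** Call a jump *forced* if every minimizer has it. *At a forced jump, the minimizers are exactly the concatenations of minimizers for the two parts of the line.* The lexicographic choice is then the concatenation of the lexicographic choices. This choice also commutes with adding a constant to $h$.

**(U3)** *A minimizer does not jump between neighbors $p,p'$ with $h(p)=h(p')$.* Suppose it does, and let $|v(p)-h(p)|\le|v(p')-h(p')|$. Then $v(p')\neq h(p')$. So the interval of $p'$ has further pixels, and $v$ is not the mean of $h$ over those. Giving $p'$ the value $v(p)$ does not increase the energy, and refitting the remaining pixels decreases it.

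## 3 Analysis

### 3.1 Analytic results

In Theorems 1 and 2, the constants $c,C>0$ and the lower bound on $n$ depend only on the directions, the weights, $\kappa$, $\rho_0$ and $\tau$.

**Theorem 1.** *Let the penalties be geometric and let ties be broken lexicographically. For every sufficiently large $n$ and every sequence $\delta_k>0$, there are $f:\Omega\to[0,1]^2$ and $\gamma>0$ such that the following holds for every $t>\frac2S\|f\|_2$. All stages of the penalty method terminate, cluster points exist, and each has the form $(u^*,\dots,u^*)$ with*
$$P_\gamma(u^*)\ge c\gamma n^2,\qquad\text{whereas}\qquad \min P_\gamma\le C\gamma n\log n.\tag{3}$$

Every image satisfies $P_\gamma(f)\le C\gamma n^2$. Thus, up to a constant, the method does no better here than returning its input. The proof is given in Section 3.4. It builds on the next result, proved in Section 3.3.

**Theorem 2.** *Let the penalties be geometric and let ties be broken lexicographically. For every sufficiently large $n$ there are $f:\Omega\to\mathbb R$ and $\gamma>0$ for which the single-step scheme and the ADMM each converge to an image $u^*$ satisfying (3).*

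The last result needs no assumption on ties or on the stopping rule. Its range of $\tau$ includes the value $1.05$ used in [7].

**Theorem 3.** *Let $S=2$, $\omega_1=\omega_2=1$, $1<\kappa\le2$, and $\rho_k=\rho_0\tau^k$ with $1<\tau\le3/2$. There is $c>0$ such that, for all sufficiently large $n$, there are $f:\Omega\to\mathbb R$ and $\gamma>0$ with the following property. Whatever finite positive number of steps is taken in each stage, every component $u$ of every sufficiently late iterate, and of every cluster point, satisfies*
$$P_\gamma(u)\ge P_\gamma(f)\ge c\,n^{1/5}\min P_\gamma .$$
*The data can be chosen so that (2) ends every stage, for all $\delta_k>0$ and $t>\|f\|_2$.*

*For an arbitrary sequence $\rho_k\uparrow\infty$ with $\rho_{k+1}\le\frac32\rho_k$, the same holds with $cn^{1/5}$ replaced by any prescribed constant.*

The proof occupies Sections 3.5 and 3.6.

### 3.2 Estimates on the iterates

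Let $\varepsilon_k=(2\gamma\max_s\omega_s)^{1/2}/L_k$ be the bound from (U1) in stage $k$.

**Lemma 4.** *Consider (1) on a finite disjoint union $X\cup X'$. Suppose that before some step of stage $k$ one channel satisfies*
$$\min_{X'}f-\max_Xf\ge g,\qquad \min_s\min_{X'}u_s-\max_s\max_Xu_s\ge g,$$
*where $g>2\varepsilon_k$. Then in this and all later steps the jumps between $X$ and $X'$ are forced, and the second inequality persists.*

*Proof.* Each $h_s$ is $\alpha f$ plus $1-\alpha$ times a convex combination of the $u_{s'}$. So the $h_s$ satisfy the second inequality. By (U1), no minimizer takes the same value on $X$ and on $X'$. The backward step therefore averages within $X$ and within $X'$, which preserves the inequality. Since $\varepsilon_k$ decreases, the argument can be repeated. ∎

The next lemma is a pointwise form of the convergence argument for the Potts ADMM in [13, 14].

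**Lemma 5.** *For geometric penalties there are $C_0>0$ and $\vartheta<1$, independent of the domain, the data and $\gamma$, with the following property. For the single-step scheme, and for the ADMM, there is an image $u^\infty$ such that $u_s^k$, $h_s^k$ and all minimizers of the $k$th backward step differ from $u^\infty$ by at most $C_0\sqrt\gamma\,\vartheta^k$ at every pixel.*

*Proof.* We use the supremum norm. For the single-step scheme, (U1) gives $\|u_s^k-f\|\le\sum_j\varepsilon_j\le C\sqrt\gamma$. With $D_k=\max_{s,s'}\|u_s^k-u_{s'}^k\|$, it also gives
$$D_{k+1}\le(1-1/\kappa)D_k+2\varepsilon_k,\qquad \|h_s^k-u_s^k\|\le C\sqrt\gamma\,\alpha_k+D_k .$$
Since $D_0=0$, the numbers $D_k$ and the increments of the iterates are $O(\sqrt\gamma\,\vartheta^k)$ for any $\vartheta>\max(\tau^{-1/2},1-1/\kappa)$. Summing proves the claim.

For the ADMM, the residuals $e_s=u_s^{k+1}-h_s^k$ are $O(\sqrt{\gamma/\rho_k})$ by (U1). Writing $\bar e$ for their mean, we have
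$$v^{k+1}=\alpha_k'f+(1-\alpha_k')(v^k+\bar e),\qquad \Lambda_s^{k+1}/\rho_k=v^{k+1}-v^k-e_s .$$
The first identity gives $\|v^k-f\|\le C\sqrt\gamma$ and then $\|v^{k+1}-v^k\|=O(\sqrt\gamma\,\tau^{-k/2})$. The second gives the same bound for $h_s^k-v^k$. ∎

We also give a direct termination argument for the data we use. Let $J(u_1,\dots,u_S)=(\bar u,\dots,\bar u)$.

**Lemma 6.** *There is $C_\Omega$, depending only on the grid and the directions, such that (2) ends every stage if $t>C_\Omega\operatorname{diam}f(\Omega)$.*

*Proof.* Suppose a stage does not end. Since $\kappa>1$, the differences of consecutive iterates tend to zero; this is the standard descent property of surrogate iterations [5, 7]. The iterates are bounded, so a subsequence converges to some $u$. We may assume that the steps following it all use the same directional partitioning, with averaging projection $Q$. With $\tilde f=(f,\dots,f)$ we get
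$$u=Qu,\qquad Q\big(\alpha(\tilde f-u)-\beta(u-Ju)\big)=0 .$$
Let $u'$ be the orthogonal projection of $u$ onto $\operatorname{ran}Q\cap\operatorname{ran}J$. There are finitely many $Q$, so $\|u-u'\|_2\le C\|u-Ju\|_2$ with $C$ depending only on the grid and the directions. Testing with $u-u'$ gives
$$\beta\|u-Ju\|_2^2\le C\alpha\|\tilde f-u\|_2\,\|u-Ju\|_2 .$$
As $\beta/\alpha=S^2\rho$, we obtain $\rho\|u_s-u_{s'}\|_2\le C_\Omega\operatorname{diam}f(\Omega)<t$. Hence (2) eventually holds along the subsequence, a contradiction. ∎

### 3.3 Shaded stripes

Fix an integer $q>\max_s\|a_s\|_\infty$ and put $z=(q,1)$. No $a_s$ is parallel to $z$. Let $n^3\le\gamma\le2n^3$, and choose $T=O(\log n)$, independent of $\gamma$, such that
$$\zeta:=C_0\sqrt\gamma\,\vartheta^T\le\frac1{10n}.$$
Put
$$m=\lfloor n/(2q)\rfloor,\qquad w=\lfloor c_1n/T\rfloor,\qquad D=qwT .$$
The constants in the finitely many terms $O(D)$ below do not depend on $c_1$. We fix $c_1>0$ so small that all these terms are below $m/100$.

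Consider the infinite stripe
$$\Sigma=\{x\in\mathbb Z^2:0\le x_1-qx_2<w\}.$$
Each of its lines has at most $w$ pixels, whose second coordinates differ by less than $qw$. Let $V$ be the space of functions $g:\Sigma\to\mathbb R$ for which $g(x+z)-g(x)$ is constant. We call this constant the *slope*. The space $V$ has dimension $w+1$.

For data in $V^d$, the schemes on $\Sigma$ produce $z$-periodic directional partitionings, and every channel of $u_s^k$ has the slope of the corresponding channel of the data. This follows by induction, because the inputs on a line and on its translate differ by a constant.

Now let $g\in V^d$. Assume that its first channel differs from $x_2$ by at most $1$, and any second channel by at most $n$. We define data on $\Omega$ by
$$F(x)=g\big(x-(jw,0)\big)+jM\mathbf e_1\qquad\text{for }x\in\Omega\cap\big(\Sigma+(jw,0)\big),\ j\in\mathbb Z,\tag{4}$$
where $\mathbf e_1$ denotes the first channel. For large $M$, all jumps between different stripes are forced at all times. For (1) this follows from Lemma 4, and for the ADMM from Lemma 5. By (U2), each step acts on each stripe separately.

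An image which equals a value of $F$ on each stripe has $O(n^2/w)$ jumps and squared error $O(n^4)=O(\gamma n)$. Hence
$$\min P_\gamma\le C\gamma n\log n.\tag{5}$$

Call the stripes with $0\le j<\lfloor n/(2w)\rfloor$ *good*. Their rows $1\le x_2\le m$ lie entirely in $\Omega$. When discussing a good stripe, we translate it into $\Sigma$ and subtract $jM\mathbf e_1$. One step moves information by fewer than $qw$ rows. For the single-step scheme and the ADMM, this gives:

**(A)** *Up to step $T$, the run on a good stripe agrees with the run on $\Sigma$ in the middle rows $D<x_2\le m-D$.*

We will count jumps as follows.

**(B)** *If $u(x+z)\ne u(x)$ for all $x$ in good stripes with $0.45m\le x_2\le0.55m$, then $P_\gamma(u)\ge c\gamma n^2$.*

Indeed, the number of these pixels is of order $n^2$. For each of them, the path from $x$ through $x+(q,0)$ to $x+z$ contains a horizontal or vertical jump. Each jump lies on at most $q$ such paths.

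*Proof of Theorem 2.* Take $\gamma=n^3$, $g(x)=x_2$ and the data (4). By (A), we have $u_1^T(x+z)-u_1^T(x)=1$ for the pixels in (B). By Lemma 5, the corresponding difference of the limit is at least $1-2\zeta>0$. Now (B) and (5) give (3). ∎

### 3.4 Cluster points of the penalty method

Consider the scalar single-step scheme on $\Sigma$, with data $g\in V$ of slope one and $\|g-x_2\|_\infty<1$. Let $\mathcal I_0,\mathcal I_1,\dots$ be its directional partitionings and $v$ its limit. The value $u_s^T(x)$ is a convex combination of values of $g$ within $D$ rows of $x$. Therefore
$$\|v-x_2\|_\infty\le D+2.\tag{6}$$

For $\varphi\in V$, define the *passive run* as the iteration (1) with data and starting point $\varphi$, in which the $k$th backward step is replaced by averaging over the intervals of $\mathcal I_k$. It is linear in $\varphi$ and preserves the slope.

**Lemma 7.** *All components of the passive run converge to a common limit $\Phi\varphi\in V$. As $g$ and $\gamma$ vary, only countably many linear maps $\Phi$ occur.*

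*Proof.* There are finitely many periodic directional partitionings. Choose $k_0$ such that each $\mathcal I_k$ with $k\ge k_0$ occurs infinitely often. Merging their overlapping intervals gives a partition $\mathcal P$ of $\Sigma$. The limit $v$ is constant on each $P\in\mathcal P$, so $P$ is finite by (6).

For $k\ge k_0$ the passive run acts on each $P$ separately and is bounded there. It has the form
$$u^{k+1}=Q_k\big(I-\kappa^{-1}(I-J)\big)u^k+O(\alpha_k),$$
where $Q_k$ is the averaging projection of $\mathcal I_k$.

We use the following case of a theorem of Amemiya and Andô [1]. In a finite-dimensional Hilbert space, consider a product of finitely many positive semidefinite contractions, each occurring infinitely often. Then the product converges to the orthogonal projection onto their common fixed space.

Here that space consists of the constants on $P\times\{1,\dots,S\}$. Apply the theorem from a time $k'\ge k_0$ on. The distance of $u^k$ from the constants is then asymptotically $O(\sum_{k\ge k'}\alpha_k)$. As $k'$ is arbitrary, it tends to zero.

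The mean $m_k$ of $u^k$ over $P\times\{1,\dots,S\}$ satisfies
$$m_{k+1}=(1-\alpha_k)m_k+\alpha_k\operatorname{mean}_P\varphi .$$
It therefore converges. Moreover, $\Phi$ is determined by $\mathcal I_0,\dots,\mathcal I_{k_0-1}$ and $\mathcal P$, for which there are countably many possibilities. ∎

We next find a function which the passive run reproduces up to a constant. It plays the role of a corrector in homogenization, and we obtain it by Doeblin's contraction argument.

**Lemma 8.** *For large $n$ there are $\varphi\in V$ of slope one and $\Delta\in\mathbb R$ with*
$$\Phi\varphi=\varphi+\Delta,\qquad\|\varphi-x_2\|_\infty=O(D),\qquad|\Delta|=O(D).$$

*Proof.* On each row the squared deviation of $g$ from its mean is at most $w<\gamma\omega_1/L_0^2$. So $\mathcal I_0$ does not cut the rows.

Let $\chi\ge0$ have slope zero, and let $\bar\chi$ be its mean over a row. After one step of the passive run for $\chi$, the first component equals $\bar\chi$ and the others are nonnegative. In each later step, the quantity $\frac1S\sum_s\min u_s^k$ retains at least the fraction $1-\alpha_k$ of its value. Hence
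$$\Phi\chi\ge p\bar\chi,\qquad p=\frac1S\prod_{k\ge1}(1-\alpha_k)>0 .$$
The number $p$ does not depend on $n$.

For arbitrary $\chi$ of slope zero, apply this to $\chi-\min\chi$ and $\max\chi-\chi$. Since $\Phi$ fixes constants, the values of $\Phi\chi$ lie in $[\min\chi,\max\chi]$, and $\operatorname{osc}\Phi\chi\le(1-p)\operatorname{osc}\chi$. Thus $\chi\mapsto\Phi\chi+v-g$ is a contraction on the functions of slope zero modulo constants. By (6), its fixed point has a representative $\chi$ with $\|\chi\|_\infty=O(D)$. Since $\Phi g=v$, the function $\varphi=g+\chi$ has the stated properties. ∎

*Proof of Theorem 1.* The proof has five parts.

(1) *Choice of the first channel.* Fix a finite history of periodic directional partitionings, a line, and two jump sets on that line. In the next backward step, the difference of the costs of these jump sets is $\mathsf q(g)+\mathsf c\gamma$, where $\mathsf q$ is a quadratic form on $V$ and $\mathsf c$ is a constant.

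Consider all these polynomials in $(g,\gamma)$, together with all functions $\Phi g(x)-\Phi g(y)$ for $x,y\in\Sigma$ and $\Phi$ as in Lemma 7. This family is countable. We can therefore choose $g$ of slope one with $\|g-x_2\|_\infty<1$, and $\gamma\in(n^3,2n^3)$, such that any member vanishing at $(g,\gamma)$ vanishes for all data of slope one and all $\gamma$. By homogeneity, it then vanishes identically.

From now on $\mathcal I_k$, $v$, $\Phi$, $\varphi$ and $\Delta$ belong to this choice. If $v(x)=v(y)$, then $\Phi\varphi(x)=\Phi\varphi(y)$. By Lemma 8,
$$\varphi\text{ is constant on the level sets of }v.\tag{7}$$

(2) *The two-channel run on $\Sigma$.* The values of $v$ form at most $w$ cosets of $\mathbb Z$. So distinct values have a positive minimal distance. Choose $k_1\ge T$ such that $6C_0\sqrt\gamma\,\vartheta^{k_1}$ is below this distance, and such that the passive run for $\varphi$ is within $1/(4w)$ of $\varphi+\Delta$ at time $k_1$.

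Run the single-step scheme with data $(g,\xi\varphi)$, where $0<\xi\le1$. The cost differences are now $\mathsf q(g)+\xi^2\mathsf q(\varphi)+\mathsf c\gamma$. By part (1), ties remain ties. Up to translation, only finitely many comparisons occur in the first $k_1$ steps. For small $\xi$, these steps therefore use $\mathcal I_0,\dots,\mathcal I_{k_1-1}$. We fix such a $\xi$.

For $k\ge k_1$, Lemma 5 keeps the first channel within $3C_0\sqrt\gamma\,\vartheta^{k_1}$ of $v$. Hence every interval lies in a level set of $v$, and by (7) averaging over it leaves $\varphi$ unchanged. Write the second channel as $\xi\psi_s^k$. Induction gives
$$\|\psi_s^k-\varphi-\Delta_k\|_\infty\le\frac1{4w}\qquad(k\ge k_1),\tag{8}$$
where $\Delta_{k_1}=\Delta$ and $\Delta_{k+1}=(1-\alpha_k)\Delta_k$.

(3) *Transfer to the finite grid.* Form $F$ from $(g,\xi\varphi)$ as in (4), and consider the single-step scheme on a good stripe. Since $v$ takes at most $w$ values modulo one, there are levels $\ell_1\in[m/5,m/5+1]$ and $\ell_2\in[4m/5,4m/5+1]$ at distance at least $1/(2w)$ from all values of $v$. They divide the stripe into
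$$Z^-=\{v<\ell_1\},\qquad Z=\{\ell_1<v<\ell_2\},\qquad Z^+=\{v>\ell_2\}.$$
By (6), the set $Z$ lies in the middle rows, and so does every pair of neighbors from two different sets.

Let $k\ge T$. By (A) and Lemma 5, the first channel of every minimizer of the $k$th backward step is within $3\zeta<1/(2w)$ of $v$ in the middle rows. This holds both on $\Sigma$ and on the finite stripe. So the jumps between the three sets are forced in both runs. By (U2) the two runs agree on $Z$ for all $k\ge T$. In particular, (8) holds on $Z$ for the finite stripe.

On $Z^-$, the values of $\psi_s^k$ remain convex combinations of values of $\varphi$ within $D$ rows of $Z^-$, and likewise on $Z^+$. Thus, for $k\ge T$,
$$\varphi,\ \psi_s^k\le m/5+O(D)\ \text{ on }Z^-,\qquad \varphi,\ \psi_s^k\ge4m/5-O(D)\ \text{ on }Z^+.\tag{9}$$

(4) *The jumps become permanent.* Choose $K\ge k_1$ with $2\varepsilon_K<\xi/(2w)$. There is a coset of $\mathbb Z$ at distance at least $1/(2w)$ from all values of $\varphi$. Let $\ell\in[2m/5,3m/5]$ belong to it. By (8) and (9), on the entire finite stripe,
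$$\psi_s^K\le\ell+\Delta_K-\frac1{4w}\ \text{ where }\varphi<\ell,\qquad \psi_s^K\ge\ell+\Delta_K+\frac1{4w}\ \text{ where }\varphi>\ell .$$
Lemma 4 applies to these two sets in the second channel, with gap $\xi/(2w)$. This gap persists however many steps the stages $k\ge K$ take.

For each pixel $x$ in (B), one such level $\ell$ lies between $\varphi(x)$ and $\varphi(x+z)=\varphi(x)+1$. So all later iterates, and all their cluster points, satisfy $|u_s(x+z)-u_s(x)|\ge\xi/(2w)$.

(5) *The stopping rule.* Replace $(F,\gamma)$ by $(f,\lambda^2\gamma)$ with $f=(\frac12,\frac12)+\lambda F$. The step (1) commutes with this change, and all energies are multiplied by $\lambda^2$. As $\lambda\to0$, the bound $\frac2S\|f\|_2$ stays away from zero.

For small $\lambda$, therefore, $f$ has values in $[0,1]^2$, the rule (2) ends each of the first $K$ stages after one step, and Lemma 6 applies to all stages. The iterates are bounded, so cluster points exist. Their components coincide by (2). Part (4), (B) and (5) now give (3). ∎

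### 3.5 Univariate Potts problems for ramps with steps

Let $r\le R$ be powers of two, and divide $\{1,\dots,R\}$ into consecutive *blocks* of length $r$. Let $y_i=i+g_i$, where $g$ is constant on each block and increases by at least $\sigma r$ from one block to the next. For $G>0$ and a partition $\mathcal Q$ into intervals, put
$$E(\mathcal Q)=\sum_{I\in\mathcal Q}\sum_{i\in I}(y_i-\bar y_I)^2+G(\#\mathcal Q-1),\qquad\Gamma=G/r^3,$$
where $\bar y_I$ is the mean of $y$ on $I$.

**Lemma 9.** *Let $0<\mu\le1/100$, and assume the following.*

*(a) If $r<R$, then $\Gamma\le1/2$, and either $\sigma\ge0.73$, or $\sigma\ge0.49$ and $\Gamma\ge1/6$.*

*(b) If $r\ge2$, then $\Gamma\ge1/24$ and $|G-r^3/16|\ge\mu r$.*

*Let $\mathcal Q^*$ consist of the half blocks if $r\ge2$ and $\Gamma<1/16$, and of the blocks otherwise. Then $E(\mathcal Q)\ge E(\mathcal Q^*)+\mu r$ for every $\mathcal Q\ne\mathcal Q^*$.*

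*Proof.* Let $W(I)$ be the squared deviation of $y$ on $I$ plus $\#I/12$. We measure lengths and values in units of $r$, and energies in units of $r^3$. Up to an additive constant, the energy is then $\sum_I(W(I)+\Gamma)$, and the required margin is $\mu/r^2$. An interval of length $\ell$ inside a block has $W=\ell^3/12$.

First let $\mathcal Q$ refine the blocks. For $r=1$ there is nothing to prove. For $r\ge2$, an undivided block costs $1/12+\Gamma$. A block with one cut, at distance $a$ from its midpoint, costs $1/48+a^2/4+2\Gamma$; here $a=0$ or $a\ge1/r$. A block with more cuts costs at least $3\Gamma$, which exceeds the cost of bisection by at least $1/48$. With (b), this proves the claim for such $\mathcal Q$.

Now let some interval of $\mathcal Q$ cross a block boundary. It suffices to find a refinement of the blocks which is cheaper by $\mu/r^2$.

*Case 1: $\sigma\ge0.49$ and $\Gamma\ge1/6$.* For an interval $I$ of length $\ell$, let $\Pi=\sum p(\ell-p)$, where $p$ runs through the positions of the block boundaries inside $I$, measured from its left end. The centered inner product of the ramp with a unit step at $p$ is $p(\ell-p)/2$. Expanding the square gives $W(I)\ge\ell^3/12+\sigma\Pi$.

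If $\ell>1$, then $\Pi\ge\ell-1$. For a single boundary this follows from $\ell-1\le p\le1$ and concavity. For boundaries $p_1<\dots<p_j$ with $j\ge2$, the summands are at least $p_1,1,\dots,1,\ell-p_j$, and these add up to $\ell-1$. Consequently
$$W(I)+\Gamma-\ell\Big(\frac1{12}+\Gamma\Big)\ge(\ell-1)\Big(\frac{\ell(\ell+1)}{12}-\Gamma\Big)+\sigma\Pi\ge\Big(\sigma-\frac13\Big)\Pi .$$
Here we used $\Gamma\ge1/6$ for $\ell\le1$, and $\Gamma\le1/2$ for $\ell>1$. Summed over $I$, the left side is the excess of $\mathcal Q$ over the block partition. A crossing interval has $\Pi\ge1/r^2$, which gives the margin.

*Case 2: $\sigma\ge0.73$.* A crossing interval has a part in its first block and a part in its last block. Cut off the shorter of these, of length $a\le\ell/2$. The means of the two resulting intervals differ by at least $\sigma+\ell/2$. So $\sum W$ decreases by at least
$$\frac{a(\ell-a)}\ell\Big(\sigma+\frac\ell2\Big)^2\ge\Psi(a):=\frac a2(\sigma+a)^2 .$$
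Call the piece cut off *free*, and for now do not charge $\Gamma$ for it. Repeat until no interval crosses a boundary. Every free piece touches an end of its block.

If a block contains a piece that is not free, merge each of its free pieces with the adjacent piece in the block. For lengths $a$ and $a'$ this costs $aa'(a+a')/4\le a/4$, and $\Psi(a)-a/4\ge0.016a$. Otherwise the block consists of one or two free pieces. By convexity they have saved at least $2\Psi(1/2)>0.75$, while replacing them by one charged interval costs at most $\Gamma+1/16\le9/16$. There is at least one free piece, and its length is at least $1/r$. This gives the margin. ∎

### 3.6 Arbitrarily accurate inner iterations

*Proof of Theorem 3.* We first treat geometric penalties. Constants may depend on $\kappa$, $\rho_0$ and $\tau$.

(1) *Parameters.* Let $R$ be a large power of two and let $b=5000$. Put
$$\theta=\alpha+\frac\beta2=\frac{\rho+1/2}{\kappa(2\rho+1/2)},\qquad G=\frac{\gamma}{b\theta^2L^2}=\frac{\gamma\kappa}{b}\cdot\frac{2\rho+1/2}{(\rho+1/2)^2},$$
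and write $G_k$ for the value in stage $k$. Both $\theta$ and $G$ decrease with $\rho$, while $\rho G$ increases. Hence
$$\tfrac14\le\theta<1,\qquad \tfrac23G_k\le G_{k+1}\le G_k,\qquad\rho G\le\gamma .$$
Moreover, $\theta\le0.51$ for $\rho\ge13$.

We take $\gamma\in[\gamma_0R^3,2\gamma_0R^3]$, where the constant $\gamma_0\ge1$ is so large that $\gamma/(bL^2)\ge R^3$ for $\rho\le\max(\rho_0,13)$. In particular, $G\ge R^3$ for these $\rho$.

For a suitable constant $\mu\in(0,1/100]$ we can choose $\gamma$ such that
$$|G_k-r^3/16|\ge\mu r\qquad\text{for all }k\text{ and }r=2,4,\dots,R.\tag{10}$$
Indeed, for fixed $r$ only $O(1)$ indices $k$ can violate (10) for some $\gamma$ in the interval, because the penalties are geometric. Each of them excludes a fraction $O(\mu/r^2)$ of the interval, and the sum over $r$ is $O(\mu)$.

Finally put $\eta=\mu/(20R)$, $H=\lceil C_1R^3/\eta\rceil$ and $N=RH$, with a large constant $C_1$.

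(2) *The image.* Group the columns into consecutive *cells* of $b$ columns each. Define a band whose row $j$, for $1\le j\le N$, occupies the cells $j,\dots,j+R-1$. The cells $R\le i\le N$ meet $R$ rows of the band.

In each of the other cells meeting the band, extend the left $b/2$ columns by $H$ pixels in the direction of increasing $j$. Extend the right $b/2$ columns by $H$ pixels in the opposite direction. We call these extensions *anchors*. Since they alternate, no anchor is horizontally adjacent to the band or to another anchor.

Let $B$ be the band together with its anchors. Put $f=i$ on the part of $B$ in cell $i$, and $f=-M$ outside $B$. For large $M$, Lemma 4 forces the jumps along the boundary of $B$, so we may work on $B$ alone. A translate of $B$ fits into $\Omega$ once $n\ge CR^5$. We choose the largest such $R$.

The boundary of $B$ has length $O(N+RH)=O(N)$, and $B$ has $O(RN)$ pixels. Cut $B$ vertically after every $R$th cell and replace $f$ by its mean on each part. This creates $O(N)$ further jumps and an error of at most $R$ per pixel. Since $\gamma\ge R^3$,
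$$\min P_\gamma\le C\gamma N,\qquad\text{whereas}\qquad P_\gamma(f)\ge\gamma N(R-1).\tag{11}$$

For a power of two $\ell\le R$, let $f_\ell$ arise from $f$ by averaging each band row over consecutive blocks of $\ell$ cells, starting at its left end. The difference $d_\ell=f_\ell-f$ vanishes on the anchors. In row $j$ and cell $i$ it equals $\frac{\ell-1}2-((i-j)\bmod\ell)$. Thus $d_1=0$, and $d_\ell$ sums to zero over every column without an anchor. For every interval $I$ of any column,
$$\Big|\sum_Id_\ell\Big|\le\min\Big(\frac{\ell^2}8,\frac{\ell\,\#I}2\Big)\le\frac14\ell^{3/2}\sqrt{\#I}.\tag{12}$$

(3) *The invariant.* Let $k_*$ be the first stage with $G_k\le10^{-6}$. Up to this stage, $G\ge\frac23\cdot10^{-6}$. We claim that the following holds on $B$ after every step of the stages $0,\dots,k_*$.

* The intervals of $u_1$ in the band are the blocks of $r$ cells, for a single $r$. Either $r=1$ or $G>r^3/16$.
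* On each cell, $u_2$ is constant. On the union of the two anchors of a cell, $u_1$ is constant.
* We have $u_1=\sum_{\ell\ge r}\pi_\ell f_\ell+e_1$ and $u_2=f+e_2$, where $|e_1|,|e_2|\le\eta$ and $\pi$ is a probability vector with
$$Y:=\sum_{\ell\ge2}\pi_\ell\ell^2\le400\,G^{2/3}.$$

In the first step $h_1=h_2=f$. No line is cut, because $\gamma/(bL_0^2)\ge R^3$. So the claim holds with $r=R$, $\pi_R=1$ and $e_1=e_2=0$.

We show that each later step replaces $r$ by some $r'\in\{r,r/2\}$, and $\pi$ by $(1-\theta)\pi+\theta\delta_{r'}$, where $\delta_{r'}$ is the unit mass at $r'$. From now on $\theta$ and $G$ denote the values in this step. Then $Y\le400(3G/2)^{2/3}\le600\,G^{2/3}$. With $d=\sum_\ell\pi_\ell d_\ell$, the forward step reads
$$h_1=\theta f+(1-\theta)\sum_\ell\pi_\ell f_\ell+\tilde e_1,\qquad h_2=f+\frac\beta2d+\tilde e_2 .$$
Here $\tilde e_s=(1-\theta)e_s+\frac\beta2e_{3-s}$, so that $|\tilde e_s|\le(1-\alpha)\eta$.

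(4) *The rows.* On a row of an anchor, $h_1$ is constant. On a band row it is constant on cells, so by (U3) jumps occur only between cells. After division by $b\theta^2$ and removal of an additive constant from the data, the row problem is that of Lemma 9, with data perturbed by at most $4\eta$ and with $\sigma=(1-\theta)\pi_r/\theta$.

Assumption (b) follows from the invariant, $G_{k+1}\ge\frac23G_k$ and (10). To check (a), let $r<R$. The blocks arose by a bisection, at which $G$ was between $(2r)^3/24$ and $(2r)^3/16$. Hence $\Gamma\le1/2$. Also $G<R^3$, so $\rho>13$ and $\theta\le0.51$.

If that bisection took place in the preceding step, then $\Gamma\ge2/9$ and $\pi_r\ge\theta$, so $\sigma\ge0.49$. Otherwise $\pi_r\ge1-(1-\theta)^2$, so $\sigma\ge(1-\theta)(2-\theta)\ge0.73$. Thus (a) holds.

The perturbation changes each $\sqrt{E(\mathcal Q)}$ by at most $4\eta\sqrt R$. Comparison with the block partition gives $E(\mathcal Q^*)\le Rr^2$. A minimizer $\mathcal Q$ of the perturbed problem therefore satisfies
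$$E(\mathcal Q)-E(\mathcal Q^*)\le16\eta Rr+64\eta^2R<\mu r .$$
By Lemma 9, $\mathcal Q=\mathcal Q^*$.

So all rows keep their blocks, or all rows bisect them. In both cases $r'=1$ or $G>r'^3/16$. Averaging $h_1$ gives the stated update of $\pi$, and the new error $e_1$ is at most $\eta$. The new value of $Y$ is at most
$$\tfrac34\cdot400\,(3G/2)^{2/3}+(16G)^{2/3}\le400\,G^{2/3}.$$

(5) *The columns.* By (12) and Hölder's inequality, every interval $I$ of a column satisfies
$$\frac1{\#I}\Big(\sum_Id\Big)^2\le\frac{Y^{3/2}}{16}\le1000\,G .$$
The function $\tilde e_2$ is constant along the anchor of a column, if there is one. After subtracting a constant, its squared norm on the column is thus at most $4R\eta^2$.

Since $\beta/2\le\theta$, dividing a column into $j\ge2$ intervals lowers the squared error by at most $2000\,\theta^2Gj+8R\eta^2$. The jumps cost $b\theta^2G(j-1)\ge2500\,\theta^2Gj$. This is larger, because $500\,\theta^2Gj\ge60G>8R\eta^2$. So no column is cut.

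All columns of a cell have the same mean of $h_2$, as their anchors have the same length. This preserves the second part of the invariant. The mean of $d$ over a column is zero if the column has no anchor, and at most $Y/(8H)$ in modulus otherwise. Since $\beta/2=2\rho\alpha$, the new error $e_2$ is at most
$$(1-\alpha)\eta+\alpha\,\frac{\rho Y}{4H}.$$
As $G$ is bounded below, $\rho Y\le C\rho G\le CR^3$. So this error is at most $\eta$ when $C_1$ is large. The invariant is proved.

(6) *The remaining stages.* At the end of stage $k_*$ we have $|u_s-f|\le Y/4+\eta\le1/4$ on $B$, and $2\varepsilon_{k_*}\le2\sqrt{2b\cdot10^{-6}}<1/2$. Apply Lemma 4 on $B$, with gap $1/2$, to $\{f\le i\}$ and $\{f>i\}$ for every integer $i$.

It follows that every component $u$ of a later iterate, or of a cluster point, jumps wherever $f$ does. Hence $P_\gamma(u)\ge P_\gamma(f)$. By (11), this is at least $cR\min P_\gamma$, and $R\ge cn^{1/5}$.

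Adding a constant to $f$ shifts all iterates and does not affect the argument. A large constant makes $\|f\|_2>C_\Omega\operatorname{diam}f(\Omega)$, so (2) ends every stage by Lemma 6.

Geometric growth was used only for (10). For a general sequence and fixed $R$, we have $G_k\to0$, so only finitely many indices can violate (10). It then holds for some $\gamma$ in the same interval and some $\mu=\mu(R)>0$. The construction again gives the factor $cR$, with $c$ independent of $R$, on all sufficiently large grids. ∎

## 4 Conclusion

The local optimality of iterative Potts minimization cannot be strengthened to a constant-factor guarantee, even for $A=\mathrm{id}$. In the setting of Theorem 1, no bound better than order $n/\log n$ is possible. In the setting of Theorem 3, a polynomial loss remains when the inner problems are iterated to any accuracy, and no slower growth of the penalty makes the loss bounded.

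These are worst-case results with unoptimized constants, and they are compatible with the good performance observed on natural images. They do not cover the empirically enlarged step sizes used in the experiments of [7], or early stopping followed by postprocessing. We do not know whether Theorem 1 holds for scalar data, nor the best exponent in Theorem 3.
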